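\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\U{{\mathcal U}}
\def\wt{\widetilde}
\def\ve{\varepsilon}
\def\om{\omega}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\bf Tridiagonal random matrices:\\[2mm]
the regularity threshold for Gaussian fluctuations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}
\noindent{\small{\bf Abstract.} We study how far the central limit theorem for $\Tr f(Q_n)$ extends beyond polynomials $f$. Here $Q_n$ is symmetric and tridiagonal, its diagonal and off-diagonal are independent bounded i.i.d.\ sequences, and the diagonal is nonconstant. We construct an Anderson model, whose potential takes countably many values, and for every $0<s\le 1/2$ a function $f$ with modulus of continuity $(\log 1/\delta)^{-s}$, such that the trace is not asymptotically Gaussian. For $s<1/2$ the fluctuations attain along subsequences the largest possible order $n^{1-s}$, and every centered law on $[-1,1]$ is a limit point. For $s>1/2$ we prove the central limit theorem for all matrices in the class, and the moderate deviation principle when the limiting variance is positive. More generally, a concave modulus $\om$ guarantees Gaussian fluctuations throughout the class, whenever the variance is at least of order $n$, if and only if $\om(\delta)\sqrt{\log 1/\delta}\to0$.}
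\end{quote}

\section{Introduction}

Consider the symmetric tridiagonal random matrix
\begin{align}\label{Q}
Q_n=\begin{pmatrix}
d_1&a_1&&\\
a_1&d_2&\ddots&\\
&\ddots&\ddots&a_{n-1}\\
&&a_{n-1}&d_n
\end{pmatrix},
\end{align}
where $\{a_i\}$ and $\{d_i\}$ are independent sequences of bounded i.i.d.\ random variables and $d_1$ is not constant. The choice $a_i=-1$ gives the one-dimensional Anderson model.

Zhang \cite{Z} proved a central limit theorem and a moderate deviation principle for $\Tr Q_n^k$, for a class of matrices containing \eqref{Q}. His starting point is that this trace is, up to boundary terms, a sum of $m$-dependent variables with $m$ close to $k/2$. No regularity of the law of the entries is needed. We ask which functions can replace $x^k$ in theorems that assume no such regularity.

Several results are known in the positive direction. Popescu \cite{P} treated powers of tridiagonal matrices with independent entries. For the Anderson model, the eigenvalue counting function was studied by Reznikova \cite{R} and recently by Su \cite{Su}, and some analytic functions by Kirsch and Pastur \cite{KP}. Pastur and Shcherbina \cite{PS} allow any bounded i.i.d.\ potential, and functions with $\int(1+|t|^\theta)|\hat f(t)|dt<\infty$ for some $\theta>1$. Grinshpon and White \cite{GW} treat polynomials in every dimension, and Dolai \cite{D} reaches $C^1$ functions. See also \cite{NT} for $\beta$-ensembles at high temperature. For Wigner matrices the corresponding regularity problem has received much attention, and the critical space is $H^{1/2}$ (see \cite{SW,K,LS}). For \eqref{Q} we know of no earlier theorem covering all H\"older functions, and of no earlier continuous counterexample.

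We show that the threshold for \eqref{Q} is the modulus of continuity $(\log1/\delta)^{-1/2}$. The main results are two lower bounds, for Anderson models whose single-site law has countably many atoms in generic position. Theorem \ref{T2} produces non-Gaussian fluctuations for every concave modulus $\om$ that is not $o((\log 1/\delta)^{-1/2})$. Theorem \ref{T3} shows that, at strong disorder, the variance can be superlinear even for somewhat smaller moduli. Theorem \ref{T1} supplies upper bounds for all matrices \eqref{Q}. It shows that the condition in Theorem \ref{T2} is exact, and that the central limit theorem with normalization $\sqrt n$ holds when
\begin{align}\label{Dini}
\int_0^{1/2}\frac{\om(\delta)}{\delta\sqrt{\log 1/\delta}}\,d\delta<\infty .
\end{align}
Theorem \ref{T3} shows that \eqref{Dini} is sharp on every iterated logarithmic scale. Condition \eqref{Dini} is familiar from limit theorems for functions of stationary sequences \cite{DMPU}, where it comes from conditions of Maxwell--Woodroofe type \cite{MW}.

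The idea behind the lower bounds is the following. If the potential has finite entropy, there are only $e^{\mathcal O(n)}$ typical configurations. When the atoms are generic, any one eigenvalue, known to precision $e^{-Kn}$, then determines which atoms occur in the whole matrix. A test function can use this to give all $n$ eigenvalues the same random value, of size $\om(e^{-Kn})$. The resulting fluctuation $n\om(e^{-Kn})$ reaches $\sqrt n$ exactly at the threshold. Counting configurations against an exponentially small scale is the method used in \cite{CKM,MM} to prove singularity of the density of states. Our averaging over the position of an atom is a form of the spectral averaging of \cite{W,SiW}.

Section \ref{PRE} estimates the error made by cutting the matrix in two. Section \ref{CLT} states and proves the results on fluctuations, and Section \ref{DEV} deals with moderate deviations. Section \ref{DIS} describes what remains open. Two estimates of Green functions and determinants are proved in the Appendix.

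\medskip
{\it Notations.} We write $\wt X=X-\E X$, and $\|X\|_p$ for the $L^p$ norm. The symbol $|\cdot|$ denotes Lebesgue measure for subsets of $\R$ and cardinality for intervals of $\mathbb Z$. The integer part of $x$ is $[x]$. Positive constants $c,C$ may change from line to line.

\section{Preliminaries}\label{PRE}

The following assumption is in force in this section, and the constants depend only on the laws of $a_1$ and $d_1$.
\begin{enumerate}
\item[(H.1)] $\{a_i\}_{i\in\mathbb Z}$ and $\{d_i\}_{i\in\mathbb Z}$ are independent sequences of bounded real i.i.d.\ random variables, and $d_1$ is not almost surely constant.
\end{enumerate}
For a finite interval $I\subset\mathbb Z$, let $Q_I$ be the corresponding tridiagonal matrix, $G_I=(Q_I-E)^{-1}$ and $T_I(f)=\Tr f(Q_I)$, with $T_\emptyset=0$. Put $T_n=T_{[1,n]}$ and $\sigma_n(f)=\|\wt T_n(f)\|_2$. Unions of consecutive intervals are written by juxtaposition. Fix a bound $A$ for $|a_i|$ and a compact interval $J$ containing all the spectra. We use Boole's identity \cite{B}: for every unit vector $\xi$ and $s>0$,
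\begin{align}\label{Boole}
|\{E:|\langle\xi,G_I\xi\rangle|\ge s\}|=2/s .
\end{align}

A {\it modulus} is a continuous, concave, nondecreasing function $\om\not\equiv0$ on $[0,\infty)$ with $\om(0)=0$. Let $C^\om$ be the Banach space of real functions on $\R$ with norm $\sup|f|+[f]_\om$, where $[f]_\om=\sup_{x\ne y}|f(x)-f(y)|/\om(|x-y|)$. Set
\begin{align*}
\Omega_n=\sum_{r=1}^n\frac{\om(e^{-r})}{\sqrt r},\qquad
\om^*=\limsup_{\delta\to0}\om(\delta)\sqrt{\log1/\delta}.
\end{align*}
Condition \eqref{Dini} is equivalent to $\Omega_\infty<\infty$.

Our examples are lacunary sums. Suppose that $|g_j|\le1$, $\Lip g_j\le1/\tau_j$, and
\begin{align}\label{lac}
\om(\tau_{j+1})\le\tfrac34\om(\tau_j),\qquad \om(\tau_{j+1})/\tau_{j+1}\ge2\om(\tau_j)/\tau_j .
\end{align}
Then $[\sum_j\om(\tau_j)g_j]_\om\le10$. Indeed, in $\sum_j\om(\tau_j)\min(2,t/\tau_j)$ the terms with $\tau_j\le t$ contribute at most $8\om(t)$. The others contribute at most $2\om(t)$, since $\om(t)/t$ is nonincreasing.

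The first lemma replaces the $m$-dependence used in \cite{Z}.

\begin{lemma}\label{shield}
There are $c,r_0>0$ such that, for each interval $B$ of length $r\ge r_0$, there is an event depending only on $Q_B$, of probability at least $1-e^{-cr}$, on which
\begin{align}\label{four}
|T_{IBI'}(g)-T_{IB}(g)-T_{BI'}(g)+T_B(g)|\le e^{-cr}\Lip g
\end{align}
for all Lipschitz $g$ and all intervals $I,I'$ adjoining $B$ on the left and right.
\end{lemma}

{\it Proof.} There is $c_0>0$ such that
\begin{align}\label{green}
\E\,|\{E\in J:|G_{[1,r]}(1,r)|>e^{-c_0r}\}|\le Ce^{-c_0r}.
\end{align}
This is proved in the Appendix. We take the event that the corresponding set of energies for $B$ has measure at most $e^{-c_0r/2}$.

We may assume that $I,I'$ are nonempty. Let $x$ be the last site of $I$ and $y$ the first site of $I'$. For all but finitely many $E$, the Schur complement of $Q_{IBI'}-E$ onto $\{x,y\}$ is
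\begin{align*}
S=\begin{pmatrix}\alpha&\gamma\\ \gamma&\alpha'\end{pmatrix},\qquad
\alpha=\frac1{G_{IB}(x,x)},\quad \alpha'=\frac1{G_{BI'}(y,y)},
\end{align*}
where $|\gamma|$ is at most $A^2$ times the absolute value of the corner entry of $G_B$. Let $N_I(E)$ count the eigenvalues of $Q_I$ below $E$, and let ${\rm neg}$ count negative eigenvalues. By additivity of inertia,
\begin{align*}
N_{IBI'}-N_{IB}-N_{BI'}+N_B={\rm neg}\,S-{\rm neg}\,\alpha-{\rm neg}\,\alpha' .
\end{align*}
The right side lies in $\{-1,0,1\}$ and vanishes if $\gamma^2<|\alpha\alpha'|$. By \eqref{Boole}, on our event it is nonzero on a subset of $J$ of measure at most $e^{-c_0r/2}+4A^2e^{-c_0r}$. Integrating against $g'$ gives \eqref{four}, and Markov's inequality gives the probability bound, both with $c=c_0/3$. \hfill$\square$

\medskip
For adjacent intervals, call $\Delta_{I,I'}=T_{II'}-T_I-T_{I'}$ a {\it cut}. Put
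\begin{align*}
\delta_j=e^{-2^j},\qquad \om_j=\om(\delta_j),\qquad w_i=\sum_{j=0}^i2^j\om_j,\qquad \ve_i=2^{-i/2}w_i .
\end{align*}

\begin{lemma}\label{cut}
If $[f]_\om\le1$ and $|I|,|I'|\le2^i$, then $|\Delta_{I,I'}(f)|\le Cw_i+Y$, where $Y\ge0$ and $\E\exp(cY/\sum_{j\le i}\om_j)\le2$. In particular $\|\Delta_{I,I'}(f)\|_4\le Cw_i$.
\end{lemma}

{\it Proof.} Let $g$ be Lipschitz and $r\ge r_0$. Starting from the cut, divide $\mathbb Z$ into blocks of length $r$, and call a block good if the event of Lemma \ref{shield} occurs. Let $X$ and $X'$ be the total lengths of the blocks before the first good one, on the left and on the right. By independence $\P(X\ge x)\le e^{-cx}$, and the same holds for $X'$.

If the first good block $B$ on the left lies in $I$, write $I=I_1BI_0$. Then
\begin{align*}
\Delta_{I,I'}-\Delta_{BI_0,I'}=(T_{I_1BI_0I'}-T_{BI_0I'})-(T_{I_1BI_0}-T_{BI_0}).
\end{align*}
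Evaluated at $g$, each bracket is within $e^{-cr}\Lip g$ of $T_{I_1B}-T_B$. If $B$ does not lie in $I$, then already $|I|\le X+r$. We shorten $I'$ in the same way and bound the remaining cut trivially. This gives
\begin{align}\label{cutLip}
|\Delta_{I,I'}(g)|\le2(X+X'+2r)\sup_J|g|+4e^{-cr}\Lip g .
\end{align}

Subtracting a constant, assume that $f$ vanishes somewhere in $J$. The function $f_j=\delta_j^{-1}\int_0^{\delta_j}f(\cdot+t)dt$ satisfies $|f-f_j|\le\om_j$ and $\Lip f_j\le\om_j/\delta_j$. Put $g_0=f_0$, $g_j=f_j-f_{j-1}$ and $\om_{-1}=\om_0$. Then $\sup_J|g_j|\le C\om_{j-1}$ and $\Lip g_j\le2\om_{j-1}/\delta_j$. Apply \eqref{cutLip} to $g_j$ with $r=\lceil 2^j/c+r_0\rceil$ to get
\begin{align*}
|\Delta_{I,I'}(g_j)|\le C\om_{j-1}(2^j+X_j+X_j').
\end{align*}
Sum over $0\le j\le i$, and note that $|\Delta_{I,I'}(f-f_i)|\le4\cdot2^i\om_i$. The exponential moment bound follows from Jensen's inequality. \hfill$\square$

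\medskip
Divide $[1,n]$ into consecutive intervals of length $2^i$, the last possibly shorter, and let $S_i$ be the sum of $T_I(f)$ over them. We have the dyadic expansion
\begin{align}\label{expan}
T_n(f)=S_i+\sum_{j\ge i,\ 2^j<n}Z_j,\qquad Z_j=S_{j+1}-S_j .
\end{align}
Such expansions are standard for almost additive functionals; see \cite{Pe} for a recent example. Each $Z_j$ is a sum of at most $n2^{-j}$ independent cuts between intervals of length at most $2^j$. Hence, for $[f]_\om\le1$,
\begin{align}\label{Zj}
\|\wt Z_j\|_4\le C\sqrt n\,\ve_j,\qquad |\E Z_j|\le Cn2^{-j}w_j .
\end{align}
Finally, $\ve_j=\sum_{h\le j}2^{-(j-h)/2}\,2^{h/2}\om_h$. Therefore
\begin{align}\label{eps}
\sum_{2^j\le n}\ve_j\le C\Omega_n,\qquad\text{and}\qquad \ve_j\to0\ \text{ if }\om^*=0 .
\end{align}

\section{Gaussian and non-Gaussian fluctuations}\label{CLT}

We state the three theorems in Subsection \ref{MAIN}, prove them in the next three subsections, and combine them in Subsection \ref{APPL}.

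\subsection{Main results}\label{MAIN}

We begin with the upper bounds, which the examples will match.

\begin{theorem}\label{T1}
Assume $(H.1)$. Let $\om$ be a modulus and $f\in C^\om$.

$(i)$. For all $n$, $\|\wt T_n(f)\|_4\le C[f]_\om\sqrt n\,\Omega_n$, where $C$ depends only on the laws of the entries.

$(ii)$. If $\Omega_\infty<\infty$, then $D(f)=\lim\sigma_n(f)^2/n$ exists and $\wt T_n(f)/\sqrt n\overset d\to N(0,D(f))$.

$(iii)$. If $\om^*=0$, then $\wt T_n(f)/\sigma_n(f)\overset d\to N(0,1)$ along every sequence $n\to\infty$ on which $\sigma_n(f)^2/n$ is bounded away from zero.
\end{theorem}

The examples are the following Anderson models. Their parameters are a number $\lambda\ge0$ and a deterministic sequence $v=(v_k)_{k\ge1}\in[0,1]^{\mathbb N}$.
\begin{enumerate}
\item[(H.2)] $a_i=-1$ and $d_i=\lambda\beta_i+v_{\kappa_i}$. All $\beta_i,\kappa_i$ are independent, $\beta_i$ is uniform on $\{1,\dots,16\}$, and $\kappa_i$ is a positive integer with $\P(\kappa_i\ge k)=(1+\log k)^{-2}$ for $k\ge1$.
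\end{enumerate}
``Almost every $v$'' refers to the product Lebesgue measure $\P_v$. For almost every $v$, Assumption $(H.2)$ implies $(H.1)$. The symbols $\P$, $\E$ and $\sigma_n$ always refer to a fixed $v$.

\begin{theorem}\label{T2}
Assume $(H.2)$ with any $\lambda\ge0$. For almost every $v$ there is $K>0$ such that the following holds for every modulus $\om$.

$(i)$. If $\om^*>0$, there are $f\in C^\om$ and a sequence $n\to\infty$ on which $\sigma_n(f)^2/n$ is bounded away from zero and
\begin{align*}
\E|\wt T_n(f)|\ge0.9\,\sigma_n(f).
\end{align*}
In particular, $\wt T_n(f)/\sigma_n(f)$ has no Gaussian limit point along this sequence.

$(ii)$. If $\om^*=\infty$, there is one $f\in C^\om$ such that every centered probability law on $[-1,1]$ is the limit in distribution of
\begin{align*}
\frac{\wt T_n(f)}{n\,\om(e^{-Kn})}
\end{align*}
along some sequence on which $\sqrt n\,\om(e^{-Kn})\to\infty$.
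\end{theorem}

\begin{theorem}\label{T3}
There is an absolute constant $\lambda_0$ such that, under $(H.2)$ with $\lambda\ge\lambda_0$, the following holds for almost every $v$. Let $\om$ be a modulus for which $b(r)=\sqrt r\,\om(e^{-r})$ is slowly varying at infinity and
\begin{align}\label{div}
\limsup_{x\to\infty}\int_x^{e^x}\frac{b(r)}r\,dr=\infty .
\end{align}
Then $\sup_n\sigma_n(f)^2/n=\infty$ for some $f\in C^\om$.
\end{theorem}

\begin{remark}\label{logstar}
Condition \eqref{Dini} says that $\int^\infty b(r)dr/r<\infty$. Condition \eqref{div} is only slightly stronger than its negation. It holds for $b(r)=1/\log r$, for $b(r)=1/(\log r\log\log r)$, and so on. If it fails, then $\Omega_n=\mathcal O(\log^*n)$, where $\log^*n$ is the number of logarithms needed to bring $n$ below $1$.
\end{remark}

\subsection{Proof of Theorem \ref{T1}}

We may assume $[f]_\om\le1$. Since $\|\wt S_0\|_4\le C\sqrt n\,\om_0$, part $(i)$ follows from \eqref{expan}--\eqref{eps}.

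$(ii)$. We have $\|\wt T_n-\wt S_i\|_2\le C\sqrt n\sum_{j\ge i}\ve_j$, and $\sum_j\ve_j<\infty$. For fixed $i$, $\wt S_i$ is a sum of bounded i.i.d.\ variables and one bounded remainder. Letting $n\to\infty$ and then $i\to\infty$ proves $(ii)$, together with the estimate
\begin{align}\label{Dapprox}
\big|\sqrt{D(f)}-2^{-i/2}\sigma_{2^i}(f)\big|\le C\sum_{j\ge i}\ve_j .
\end{align}

$(iii)$. We use a doubling argument of the kind found in \cite{I}. By Lemma \ref{cut} and \eqref{eps}, cuts between intervals of length at most $n$ are $o(\sqrt n)$ in $L^4$. Thus, for fixed $q$ and $m=[n/q]$,
\begin{align}\label{blocks}
\big\|\wt T_n-(\wt T_m^{(1)}+\dots+\wt T_m^{(q)})\big\|_4=o(\sqrt n),
\end{align}
with independent copies $\wt T_m^{(h)}$ of $\wt T_m$. Put $s_n^2=\sigma_n^2+n$ and $x_n=\|\wt T_n\|_4/s_n$. For $q=2$, \eqref{blocks} gives $s_n/s_m\to\sqrt2$ and, for large $n$,
\begin{align*}
x_n\le(1+o(1))\big(\tfrac12x_m^4+\tfrac32\big)^{1/4}+o(1)\le0.9\,x_m+2 .
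\end{align*}
So $x_n$ is bounded. Now let $q\to\infty$ so slowly that \eqref{blocks} remains true and $q=o(n)$. Then $qs_m^2\sim s_n^2$, and along the given sequence $q\sigma_m^2\sim\sigma_n^2\ge cs_n^2$. The Lyapunov ratio $q\|\wt T_m\|_4^4/(q\sigma_m^2)^2$ is therefore $\mathcal O(1/q)$, which proves $(iii)$. \hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

Under $(H.2)$ we take $J=[-2,16\lambda+3]$ and $\Gamma=|J|+1$. A {\it word} $u$ is a configuration $(\beta_y,\kappa_y)$ on a finite interval. We call $\kappa_y$ the {\it label} of $y$. Write $\Lambda(u)$ for the set of labels in $u$, $\spec u$ for the spectrum of its matrix, and $\mu_y^u$ for the spectral measure at $y$. Note that
\begin{align*}
p_k:=\P(\kappa_1=k)\le2/k,\qquad \E\log\kappa_1\le1 .
\end{align*}
A word of length $n$ is {\it typical} if $\sum_y\log\kappa_y\le2n$. A random word is typical with probability tending to one. The number of typical words is at most
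\begin{align}\label{count}
16^n\sum_{k_1,\dots,k_n}\frac{e^{4n}}{(k_1\cdots k_n)^2}=\Big(\frac{16e^4\pi^2}6\Big)^n\le e^{8n}.
\end{align}

Let $u$ have length $n$ and label $k$ at $y$, and fix all coordinates of $v$ except $v_k$. The eigenvalues $E_j$ are simple, and their normalized eigenvectors satisfy $\partial E_j/\partial v_k\ge\psi_j(y)^2$. A change of variables in each $E_j$ gives
\begin{align}\label{aver}
\int_0^1\mu_y^u(B)\,dv_k\le n|B|\qquad\text{for Borel sets $B$ not depending on $v_k$.}
\end{align}

Let $\U_n$ be the set of typical words on $[1,n]$ such that each of the halves $\{y\le n/2\}$ and $\{y>n/2\}$ contains two adjacent sites whose labels occur only once in the word. For the random word $u$ on $[1,n]$,
\begin{align}\label{spread}
\P(u\in\U_n)\to1,\qquad \sup_\Lambda\P(\Lambda(u)=\Lambda)\to0 .
\end{align}
To see this, call the labels $k\ge n^{10}$ rare. Their total probability is $(1+10\log n)^{-2}$, so each half contains two adjacent rare labels with probability tending to one. Some rare label is repeated with probability at most $2n^{-8}$. A prescribed rare label occurs with probability at most $2n^{-9}$. These facts give both assertions.

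\begin{lemma}\label{sep}
There is $K_0=K_0(\lambda)$ such that, for almost every $v$ and all large $n$,
\begin{align*}
u,u'\in\U_n,\quad\Lambda(u)\ne\Lambda(u')\quad\Longrightarrow\quad\dist(\spec u,\spec u')\ge e^{-K_0n}.
\end{align*}
\end{lemma}

{\it Proof.} Let $\psi$ be a normalized eigenvector of $u$ with eigenvalue $E$, and set $\psi(0)=\psi(n+1)=0$. By the eigenvalue equation, $\max(|\psi(y)|,|\psi(y+1)|)$ changes by a factor at most $\Gamma$ when $y$ changes by one. Hence
\begin{align}\label{pair}
\max(|\psi(y)|,|\psi(y+1)|)\ge\theta:=(2\Gamma)^{-n},\qquad0\le y\le n .
\end{align}

We first obtain a lower bound at every single site. Fix $u\in\U_n$ and $1<y<n$. Let $u_0$ be the part of $u$ strictly to the left of $y$ if $y\le n/2$, and strictly to the right otherwise. The other half of $u$ has adjacent sites $z,z+1$ whose labels are absent from $u_0$. Let $B$ be the $\eta$-neighborhood of $\spec u_0$, where $\eta=\theta^2e^{-9n}$. If $\spec u$ meets $B$, then $\mu_z^u(B)+\mu_{z+1}^u(B)\ge\theta^2$. By \eqref{aver}, this has $\P_v$-probability at most $4n^2e^{-9n}$. By \eqref{count} and the Borel--Cantelli lemma, for almost every $v$ and large $n$ it happens for no pair $(u,y)$.

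The restriction of $\psi$ to $u_0$ includes site $1$ or site $n$, so it has norm at least $\theta$. Applying the matrix of $u_0$ minus $E$ to it gives a vector of norm $|\psi(y)|$. Consequently
\begin{align}\label{site}
|\psi(y)|\ge\eta\theta .
\end{align}
For $y=1,n$ this already follows from \eqref{pair}.

Now take $u,u'$ as in the statement. By symmetry, we may assume that a site $y$ of $u$ has a label absent from $u'$. Let $B'$ be the $\eta'$-neighborhood of $\spec u'$, where $\eta'=(\eta\theta)^2e^{-17n}$. By \eqref{aver},
\begin{align*}
\P_v\big(\mu_y^u(B')\ge(\eta\theta)^2\big)\le2n^2e^{-17n}.
\end{align*}
There are at most $e^{16n}$ pairs, so almost surely none of these events occurs for large $n$. By \eqref{site}, $\spec u$ then avoids $B'$. \hfill$\square$

\medskip
{\it Proof of Theorem \ref{T2}.} Fix $v$ for which Lemma \ref{sep} and $(H.1)$ hold. Let $N$ be the integrated density of states, so that $\E T_n(g)/n\to\int g\,dN$ for continuous $g$. We use Le Page's theorem (\cite{LP}, see also \cite{CKM}): for the one-dimensional Anderson model with a bounded nonconstant i.i.d.\ potential, $N$ is H\"older continuous of some order $\alpha>0$. Set $K=\max(K_0+1,10/\alpha)$.

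{\it Step 1. A test function for one value of $n$.} Let $\nu$ be a centered law on $[-1,1]$. Assign to the label sets consecutive subintervals of $(0,1)$, with lengths equal to their probabilities. Let $\phi(\Lambda)$ be the quantile of $\nu$ at the midpoint of the interval of $\Lambda$. By \eqref{spread}, the Kolmogorov distance between $\nu$ and the law of $\phi(\Lambda(u))$ tends to zero, uniformly in $\nu$. Put
\begin{align*}
\Sigma=\bigcup_{u\in\U_n}\spec u,\qquad h(E)=\big(1-e^{Kn}\dist(E,\Sigma)\big)_+ .
\end{align*}
By Lemma \ref{sep}, all points of $\Sigma$ in one component of $\{h>0\}$ come from words with the same label set $\Lambda$. Define $g=\phi(\Lambda)h$ on that component, and $g=0$ where $h=0$. Then $|g|\le h\le1$, $\Lip g\le e^{Kn}$, and $T_n(g)=n\phi(\Lambda(u))$ for $u\in\U_n$. Thus, uniformly in $\nu$,
\begin{align}\label{signal}
\big\|\wt T_n(g)/n-\phi(\Lambda(u))\big\|_2\to0 .
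\end{align}

{\it Step 2. The effect of $g$ on much larger matrices.} We claim that
\begin{align}\label{resid}
\sqrt{D(g)}\le Cn^{1/3},
\end{align}
with $C$ independent of $n$ and $\nu$. Both $g$ and $h$ have the modulus $\min(2,e^{Kn}t)$. For this modulus, $w_j\le Cn$ for all $j$ and $\Omega_\infty\le C\sqrt n$. Also, by \eqref{count},
\begin{align*}
\int h\,dN\le Cne^{8n}e^{-\alpha Kn}\le Ce^{-n}.
\end{align*}
Take $m=2^i\in[n^2,2n^2)$. Taking expectations in \eqref{expan}, using \eqref{Zj}, and letting the size of the matrix tend to infinity gives $|\E T_m(h)/m-\int h\,dN|\le Cn/m$. Hence $\|\wt T_m(g)\|_1\le2\E T_m(h)\le Cn$. Theorem \ref{T1}$(i)$ gives $\|\wt T_m(g)\|_4\le C\sqrt{mn}$. By interpolation,
\begin{align*}
\sigma_m(g)\le\|\wt T_m(g)\|_1^{1/3}\|\wt T_m(g)\|_4^{2/3}\le Cn^{4/3}.
\end{align*}
Since $\sum_{j\ge i}\ve_j\le Cn/\sqrt m\le C$, \eqref{resid} follows from \eqref{Dapprox}.

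{\it Step 3. Summation over scales.} Taking $n=[K^{-1}\log1/\delta]$ shows that
\begin{align*}
s:=\limsup_{n\to\infty}\sqrt n\,\om(e^{-Kn})\ge K^{-1/2}\om^*>0 .
\end{align*}
Given centered laws $\nu_j$ on $[-1,1]$, we choose $n_1<n_2<\cdots$ inductively. Let $g_j,\phi_j$ be given by Step 1 for $n_j$ and $\nu_j$, and put
\begin{align*}
\tau_j=e^{-Kn_j},\qquad s_j=\sqrt{n_j}\,\om(\tau_j),\qquad F_j=\sum_{i<j}\om(\tau_i)g_i .
\end{align*}
We choose the $n_j$ so that $s_j\to s$, and so sparse that \eqref{lac} holds together with
\begin{align*}
\om(\tau_{j+1})\le\frac{\om(\tau_j)}{j+1},\qquad\frac{\sigma_{n_j}(F_j)}{\sqrt{n_j}}\le\sqrt{D(F_j)}+\frac1j .
\end{align*}
The second part of \eqref{lac} can be arranged because $s>0$. The last inequality can be arranged by Theorem \ref{T1}$(ii)$, since $F_j$ is Lipschitz. Then $f=\sum_j\om(\tau_j)g_j$ belongs to $C^\om$.

The terms with $i>j$ change $T_{n_j}(f)$ by $o(n_j\om(\tau_j))$, deterministically. Since $\sqrt D$ is a seminorm, \eqref{signal} and \eqref{resid} yield
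\begin{align}\label{final}
\Big\|\frac{\wt T_{n_j}(f)}{n_j\om(\tau_j)}-\phi_j(\Lambda(u))\Big\|_2\le\frac C{s_j}\sum_{i<j}s_in_i^{-1/6}+o(1).
\end{align}

If $s=\infty$, we also make $s_j$ so large that the right side tends to zero. Let $\nu_j$ run through a countable dense set of centered laws, visiting each infinitely often. This proves $(ii)$.

For $(i)$, let every $\nu_j$ be uniform on $\{-1,1\}$, so that $|\phi_j|=1$. If $s=\infty$, choose the $n_j$ as above. If $s<\infty$, require $s/2\le s_i\le2s$ and $4C\sum_in_i^{-1/6}\le1/25$. In either case the right side of \eqref{final} is eventually at most $1/20$. Hence $\sigma_{n_j}(f)/\sqrt{n_j}\ge0.95s_j$ and $\E|\wt T_{n_j}(f)|/\sigma_{n_j}(f)\ge0.95/1.05>0.9$. Every limit point is centered, has variance at most one, and has first absolute moment at least $0.9>\sqrt{2/\pi}$. It is therefore not Gaussian. \hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

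When $b(r)\to0$, no single scale makes a large contribution. We construct test functions on many scales whose traces are all positively correlated with one sum of independent variables, so that their contributions add up.

We need the following estimate, which is proved in the Appendix. For $\lambda\ge\lambda_0$, every $v$ and every $\ell\ge1$,
\begin{align}\label{growth}
\E\,|\{E\in J:|\det(Q_\ell-E)|<e^{21\ell}\}|\le C e^{-\ell/128},
\end{align}
where $C$ depends only on $\lambda$.

Let $R$ be a large integer, and call the labels in $[e^{10R},e^{20R})$ {\it markers}. Each has probability at most $2e^{-10R}$, and their total probability $\rho$ is of order $R^{-2}$. Set $n=\lceil e^{2R}\rceil$. Below, $\ell$ ranges over the powers of $2$ in $[R^3,e^R]$, and $m=6\rho\ell\ge cR$.

{\it Step 1. Functions that detect a marker.} Let $\U$ be the set of typical words on $[-\ell,\ell]$ in which at most $m$ sites carry markers. Let $\Sigma$ be the union of their spectra. For a marker $k$, let $\Sigma_k$ be the same union over the words not containing $k$. With $\chi(t)=(1-e^{20\ell}t)_+$, put
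\begin{align*}
h_k(E)=\chi(\dist(E,\Sigma))-\chi(\dist(E,\Sigma_k)).
\end{align*}
Then $0\le h_k\le1$ and $\Lip h_k\le2e^{20\ell}$. Given $E$, choose a word of $\U$ whose spectrum is nearest to $E$. We have $h_k(E)=0$ unless $k$ occurs in this word. Hence
\begin{align}\label{sparse}
\#\{k:h_k(E)\ne0\}\le m\qquad\text{for every }E .
\end{align}

{\it Step 2. A marker is detected by many eigenvalues.} We claim that for almost every $v$, all large $R$, all $\ell$ as above and $\ell<y\le n-\ell$,
\begin{align}\label{detect}
\E\big[T_n(h_{\kappa_y})\,\big|\,\kappa_y\text{ is a marker}\big]\ge c\ell .
\end{align}
Shift $y$ to $0$. Write $\P^*,\E^*$ for the conditional law and expectation, $u$ for the word on $[-\ell,\ell]$, and $k=\kappa_0$. Let $\mathcal G$ be the event that $u\in\U$ and $k$ occurs only once in $u$. This event does not depend on $v$, and $\P^*(\mathcal G)\to1$ as $R\to\infty$, uniformly in $\ell$. Indeed, typicality follows from the law of large numbers and $\log k\le20R\le\ell$. The bound on the number of markers follows from Chebyshev's inequality. A repetition of $k$ has probability at most $4\ell e^{-10R}$.

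Let $P_\pm(E)$ be the determinants of $Q_{[1,\ell]}-E$ and $Q_{[-\ell,-1]}-E$, and set
\begin{align*}
B=\{E:\dist(E,\Sigma_k)<e^{-20\ell}\}\cup\{E\in J:\min(|P_+(E)|,|P_-(E)|)<e^{21\ell}\}.
\end{align*}
By \eqref{count}, the first set has measure at most $C\ell e^{-4\ell}$. On $\mathcal G$, the set $B$ does not depend on $v_k$. So \eqref{aver} and \eqref{growth} give
\begin{align*}
\int\E^*[1_{\mathcal G}\,\mu_0^u(B)]\,d\P_v\le C\ell e^{-\ell/128}.
\end{align*}
Apply Markov's inequality and the Borel--Cantelli lemma over all pairs $(R,\ell)$. For almost every $v$ and all large $R$, we get $\E^*[1_{\mathcal G}\,\mu_0^u(B)]\le e^{-\ell/200}$ for every $\ell$. Thus, with $\P^*$-probability at least $1/2$, the event $\mathcal G$ occurs and $\mu_0^u(B)\le e^{-\ell/400}$.

Fix such a word, and let $E_1,\dots,E_q$ be its eigenvalues outside $B$. Put $p(E)=\prod_{j\le q}(E-E_j)$. If $q\le\ell$, the vector $p(Q_{[-\ell,\ell]})e_0$ has entry $\pm1$ at site $q$. Therefore
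\begin{align*}
1\le\int p^2\,d\mu_0^u\le|J|^{2q}e^{-\ell/400}.
\end{align*}
In all cases, then, $q\ge c\ell$.

For $j\le q$ we have $h_k(E_j)=1$. The corresponding normalized eigenvectors satisfy $\psi_j(0)=P_\pm(E_j)\psi_j(\pm\ell)$, so $|\psi_j(\pm\ell)|\le e^{-21\ell}$. Extended by zero, they are orthonormal and $\|(Q_n-E_j)\psi_j\|\le\sqrt2e^{-21\ell}$. Since $h_k\ge0$,
\begin{align*}
T_n(h_k)\ge\sum_{j\le q}\langle\psi_j,h_k(Q_n)\psi_j\rangle\ge q\big(1-\sqrt2e^{-21\ell}\Lip h_k\big)\ge q/2 .
\end{align*}
This proves \eqref{detect}.

{\it Step 3. Adding the scales.} Give the markers independent uniform signs $\xi_k$, the same for all $\ell$, and put $\xi_k=0$ for the other labels. Write $\E_\xi$ for the average over these signs. Define
\begin{align*}
W=\sum_{y=1}^n\xi_{\kappa_y},\qquad g_\ell=\sin\Big(m^{-1/2}\sum_k\xi_kh_k\Big).
\end{align*}
For every choice of signs, $\|\wt W\|_2\le\sqrt{n\rho}$. By \eqref{sparse}, $\Lip g_\ell\le4\sqrt m\,e^{20\ell}\le e^{21\ell}$. Moreover, for a marker $k$,
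\begin{align*}
\E_\xi[\xi_kg_\ell]=\sin\frac{h_k}{\sqrt m}\prod_{j\ne k}\cos\frac{h_j}{\sqrt m}\ \in\ \Big[\frac{h_k}{4\sqrt m},\frac{h_k}{\sqrt m}\Big],
\end{align*}
because the product is at least $1-\sum_jh_j^2/(2m)\ge1/2$. It follows that
\begin{align*}
\E_\xi\Cov(T_n(g_\ell),\xi_{\kappa_y})\ge\frac1{4\sqrt m}\sum_k\E[1_{\kappa_y=k}T_n(h_k)]-\frac1{\sqrt m}\sum_kp_k\E T_n(h_k).
\end{align*}
The first term is nonnegative, and by \eqref{detect} it is at least $c\sqrt{\rho\ell}$ for at least $n/2$ sites $y$. By \eqref{sparse}, the subtracted term is at most $2e^{-10R}n\sqrt m=o(\sqrt{\rho\ell})$. Hence
\begin{align}\label{cov}
\E_\xi\Cov(T_n(g_\ell),W)\ge cn\sqrt{\rho\ell}.
\end{align}

Let $f_R=\sum_\ell\om(e^{-21\ell})g_\ell$. By slow variation, the ratio of consecutive coefficients tends to $2^{-1/2}$. So \eqref{lac} holds for large $R$, and $f_R$ is bounded in $C^\om$, uniformly in $R$ and in the signs. By \eqref{cov} and the Cauchy--Schwarz inequality, some choice of signs gives
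\begin{align}\label{lower}
\frac{\sigma_n(f_R)}{\sqrt n}\ge c\sum_\ell\sqrt\ell\,\om(e^{-21\ell})\ge c\int_{R^3}^{e^R}\frac{b(r)}r\,dr .
\end{align}
The last step uses the uniform convergence theorem for slowly varying functions.

For large $x$, the interval $[x,e^x]$ is covered by the two intervals $[R^3,e^R]$ with $R=[x^{1/3}]$ and $R=\lceil x\rceil$. So \eqref{div} makes the right side of \eqref{lower} unbounded in $R$. The bounded linear maps $f\mapsto\wt T_n(f)/\sqrt n$ from $C^\om$ to $L^2(\P)$ thus have unbounded norms. The uniform boundedness principle provides the required $f$. \hfill$\square$

\subsection{Applications}\label{APPL}

Theorem \ref{T1}$(iii)$ and Theorem \ref{T2}$(i)$ together give an exact criterion.

\begin{corollary}\label{C1}
Let $\om$ be a modulus. The conclusion of Theorem \ref{T1}$(iii)$ holds for all matrices satisfying $(H.1)$ and all $f\in C^\om$ if and only if $\om(\delta)\sqrt{\log1/\delta}\to0$ as $\delta\to0$.
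\end{corollary}

The normalization $\sqrt n$ used in \cite{Z} has a different threshold.

\begin{corollary}\label{C2}
Let $\om$ be a modulus equal to $(\log1/\delta)^{-s}(\log\log1/\delta)^{-t}$ for small $\delta$, where $s>0$ and $t\in\R$.

$(i)$. The variable $\wt T_n(f)/\sqrt n$ has a Gaussian limit, possibly degenerate, for all matrices satisfying $(H.1)$ and all $f\in C^\om$, if and only if $s>1/2$, or $s=1/2$ and $t>1$.

$(ii)$. If $s<1/2$ and $t=0$, then $\sigma_n(f)=\mathcal O(n^{1-s})$ for all such matrices and functions. There is an example with $\limsup\sigma_n(f)/n^{1-s}>0$.
\end{corollary}

{\it Proof.} Sufficiency in $(i)$ is Theorem \ref{T1}$(ii)$. If $s<1/2$, or $s=1/2$ and $t\le0$, take $f$ from Theorem \ref{T2}$(i)$. Along its sequence $\sqrt n/\sigma_n$ is bounded, so a Gaussian limit of $\wt T_n/\sqrt n$ would give a Gaussian limit point of $\wt T_n/\sigma_n$. If $s=1/2$ and $0<t\le1$, take $f$ from Theorem \ref{T3}. Along a sequence with $\sigma_n^2/n\to\infty$, Theorem \ref{T1}$(iii)$ shows that $\wt T_n/\sqrt n$ is not tight. Part $(ii)$ follows from Theorem \ref{T1}$(i)$ and Theorem \ref{T2}$(ii)$. \hfill$\square$

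\medskip
{\it Anderson model.} Every bounded nonconstant i.i.d.\ potential satisfies $(H.1)$. In particular, for the Bernoulli model at any nonzero coupling, the central limit theorem holds for H\"older functions of any positive order.

\medskip
{\it Hatano--Nelson model.} Replace the upper off-diagonal of \eqref{Q} by $b_i$. Suppose that the pairs $(a_i,b_i)$ are bounded, i.i.d.\ and independent of the diagonal, with $a_ib_i>0$. The matrix is similar to the symmetric one with off-diagonal entries $\sqrt{a_ib_i}$, so Theorem \ref{T1} applies.

\section{Deviations}\label{DEV}

We say that $X_n$ satisfies the $LDP(s_n,I)$ if its laws satisfy the large deviation principle with speed $s_n$ and rate function $I$ (see \cite{DZ}). The scales below are those of the moderate deviation theorem in \cite{Z}.

\begin{theorem}\label{T4}
$(i)$. Assume $(H.1)$ and $\Omega_\infty<\infty$, and let $f\in C^\om$ with $D(f)>0$. For every $\gamma\in(0,1)$, $n^{-(1+\gamma)/2}\wt T_n(f)$ satisfies the $LDP(n^\gamma,\frac{x^2}{2D(f)})$.

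$(ii)$. Assume $(H.2)$, and let $\om(\delta)=(\log1/\delta)^{-s}$ for small $\delta$, with $0<s<1/2$. For almost every $v$ there is $f\in C^\om$ such that $n^{-(1+\gamma)/2}\wt T_n(f)$ does not satisfy the $LDP(n^\gamma,\frac{x^2}{2D})$ for any $D>0$ and any $0<\gamma\le1-2s$.
\end{theorem}

{\it Proof.} $(i)$. Assume $[f]_\om\le1$. Constants may now depend on $\om$. Write $L_X(t)=\log\E e^{t\wt X}$. Since $\sum_j\om_j<\infty$, Lemma \ref{cut} expresses each cut in $Z_j$ as the sum of a variable bounded by $Cw_j$ and a variable with a uniformly bounded exponential moment. As $w_j\ge w_0>0$, Hoeffding's lemma, the Cauchy--Schwarz inequality and independence give $t_0>0$ such that
\begin{align*}
L_{Z_j}(t)\le Cnt^2\ve_j^2,\qquad|t|\le t_0 .
\end{align*}
Put $q_j=\ve_j+(j+1)^{-2}$, $\eta_i=\sum_{j\ge i}q_j$ and $V_i=T_n-S_i$. Note that $\eta_i\to0$. H\"older's inequality in \eqref{expan}, with exponents $\eta_i/q_j$, gives
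\begin{align*}
L_{V_i}(t)\le Cnt^2\eta_i^2,\qquad|t|\le c/\log^2n .
\end{align*}
Take $t=\theta n^{(\gamma-1)/2}$ with $\theta\in\R$ fixed. For fixed $i$, $n^{-\gamma}L_{S_i}(t)\to\theta^2\sigma_{2^i}^2/2^{i+1}$. For conjugate exponents $p,p'$, H\"older's inequality also gives
\begin{align*}
pL_{S_i}(t/p)-\frac p{p'}L_{V_i}(-p't/p)\le L_{T_n}(t)\le\frac1pL_{S_i}(pt)+\frac1{p'}L_{V_i}(p't).
\end{align*}
Let $n\to\infty$, then $i\to\infty$, and then $p\downarrow1$. We obtain $n^{-\gamma}L_{T_n}(t)\to\theta^2D(f)/2$, and the G\"artner--Ellis theorem applies.

$(ii)$. For the function of Theorem \ref{T2}$(ii)$, $\P(|\wt T_n(f)|\ge cn^{1-s})\to1$ along a subsequence. Since $(1+\gamma)/2\le1-s$, the upper bound of the large deviation principle fails for the closed set $\{|x|\ge c\}$. \hfill$\square$

\section{Discussions}\label{DIS}

$1$. Our thresholds concern the class $(H.1)$ as a whole. The lower bounds use infinitely many atoms in generic position. We do not determine the threshold for Bernoulli potentials or for potentials with a density, and it may be different there.

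$2$. Corollary \ref{C1} covers every concave modulus. For the normalization $\sqrt n$ we have not proved that \eqref{Dini} is necessary in that generality. For slowly varying $b$, the remaining moduli are those with $\om^*=0$ for which $\Omega_n\to\infty$ and \eqref{div} fails. By Remark \ref{logstar}, they satisfy $\Omega_n=\mathcal O(\log^*n)$.

$3$. The models $(H.2)$ satisfy the hypotheses of both the central limit theorem and the moderate deviation theorem of \cite{Z}, so they limit any extension of those theorems to more general test functions. Our upper bounds do not cover the birth-death models of \cite{Z}, whose diagonal depends on the off-diagonal entries, nor matrices with growing entries.

\section{Appendix}

{\it Proof of \eqref{green}.} We use the unitary action of M\"obius maps on $L^2(\R)$. This approach goes back to Furstenberg \cite{F}; see \cite{KS,SVW} for related arguments in the Anderson model.

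Condition on the $a_i$. We may assume that none of $a_1,\dots,a_{r-1}$ vanishes, since otherwise the corner entry is zero. For an orientation-preserving M\"obius map $\Phi$, the operator $U_\Phi\varphi=\sqrt{\Phi'}\,\varphi\circ\Phi$ is unitary. Let $R_a$ be the operator of $x\mapsto-a^2/x$, and let $M_E\varphi=\E\varphi(\cdot+d_1-E)$. We claim that for some $\vartheta\in(0,1)$,
\begin{align}\label{gap}
\|M_ER_aM_E\|\le\vartheta,\qquad E\in J,\quad0<|a|\le A .
\end{align}

First suppose that $\|\varphi_j\|\le1$ and $\|M_{E_j}\varphi_j\|\to1$. Then
\begin{align*}
\E\|\varphi_j(\cdot+d_1-d_2)-\varphi_j\|^2=2\|\varphi_j\|^2-2\|M_{E_j}\varphi_j\|^2\to0 .
\end{align*}
Since $d_1$ is nonconstant, every subsequence has a further subsequence along which $\|\varphi_j(\cdot+t)-\varphi_j\|\to0$ for some fixed $t\ne0$. A bounded interval has arbitrarily many disjoint translates by multiples of $t$, and $\varphi_j$ has asymptotically the same norm on each of them. Hence $\varphi_j\to0$ in $L^2_{\rm loc}$.

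If \eqref{gap} fails, there are unit vectors $\varphi_j$ and parameters $E_j,a^{(j)}$ such that $\psi_j=R_{a^{(j)}}M_{E_j}\varphi_j$ satisfies $\|M_{E_j}\psi_j\|\to1$. By the preceding paragraph, both $\varphi_j$ and $\psi_j$ tend to zero in $L^2_{\rm loc}$. So does $M_{E_j}\varphi_j$, as the translations are bounded. But
\begin{align*}
\|\psi_j\|_{L^2(|x|>1)}\le\|M_{E_j}\varphi_j\|_{L^2(|x|<A^2)}.
\end{align*}
Thus $\|\psi_j\|\to0$, a contradiction. This proves \eqref{gap}.

Let $r\ge2$ and $G=G_{[1,r]}$, and let $G^x$ be the Green function after adding $x$ to $d_1$. Define
\begin{align*}
x_1=x+d_1-E,\qquad x_{i+1}=d_{i+1}-E-a_i^2/x_i,\qquad\Phi(x)=x_r .
\end{align*}
The products $x_1\cdots x_i$ are the leading principal minors of the perturbed matrix minus $E$. So $G^x_{rr}=1/\Phi(x)$ and $|G^x_{1r}|=\sqrt{\Phi'(x)}/|\Phi(x)|$. For $\varphi(x)=(1+x^2)^{-1/2}$, the rank-one perturbation formula gives
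\begin{align*}
U_\Phi\varphi(x)=\frac{|G_{1r}|}{\big[(1+xG_{11})^2+(G_{rr}(1+xG_{11})-xG_{1r}^2)^2\big]^{1/2}} .
\end{align*}
Let $s\ge1$, and let $\mathcal B_E$ be the event that $|G_{11}|,|G_{rr}|,|G_{1r}|\le s$. On $\mathcal B_E$ we have $U_\Phi\varphi\ge|G_{1r}|/(4s^2)$ on $[0,1]$. By independence, $\E U_\Phi=M_ER_{a_1}M_E\cdots R_{a_{r-1}}M_E$, which has norm at most $\vartheta^{[r/2]}$. Therefore
\begin{align*}
\P(\mathcal B_E,\ |G_{1r}|>1/s)\le4s^3\,\E\langle1_{[0,1]},U_\Phi\varphi\rangle\le4\sqrt\pi\,s^3\vartheta^{[r/2]} .
\end{align*}
Apply \eqref{Boole} to $e_1$, $e_r$ and $(e_1\pm e_r)/\sqrt2$. It shows that $\mathcal B_E$ fails on a set of energies of measure at most $8/s$. Integrating over $J$ and choosing $s=\vartheta^{-r/8}$ proves \eqref{green}. \hfill$\square$

\medskip
{\it Proof of \eqref{growth}.} Fix $E\in J$ and the labels. The determinants $P_t=\det(Q_t-E)$ satisfy $P_t=(d_t-E)P_{t-1}-P_{t-2}$, with $P_0=1$ and $P_{-1}=0$. Call $t$ bad if $|P_t|<(\lambda/3)|P_{t-1}|$; thus $0$ is not bad. Given $\beta_1,\dots,\beta_{t-1}$, at most one of the $16$ values of $\beta_t$ makes $t$ bad. By the Azuma--Hoeffding inequality, at most $\ell/8$ of the times $1,\dots,\ell$ are bad, except with probability at most $e^{-\ell/128}$.

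Put $m_t=\max(|P_t|,|P_{t-1}|)$. We always have $m_t\ge m_{t-1}/\Gamma$, and $\Gamma\le17\lambda$ for $\lambda\ge6$. If neither $t-1$ nor $t$ is bad, then $m_t\ge(\lambda/3)m_{t-1}$. Hence, outside the exceptional event,
\begin{align*}
m_\ell\ge(\lambda/3)^{3\ell/4}(17\lambda)^{-\ell/4}\ge e^{22\ell},
\end{align*}
provided $\lambda$ exceeds an absolute constant $\lambda_0$. Finally, $P_{\ell-1}/P_\ell=G_{[1,\ell]}(\ell,\ell)$. By \eqref{Boole}, $|P_\ell|\ge e^{-\ell}m_\ell$ outside a set of energies of measure $2e^{-\ell}$. Integrating over $J$ gives \eqref{growth}. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem{B} G. Boole, On the comparison of transcendents, with certain applications to the theory of definite integrals. Philos. Trans. Roy. Soc. London 147 (1857).

\bibitem{CKM} R. Carmona, A. Klein, F. Martinelli, Anderson localization for Bernoulli and other singular potentials. Comm. Math. Phys. 108 (1987).

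\bibitem{DMPU} J. Dedecker, F. Merlev\`ede, M. Peligrad, S. Utev, Moderate deviations for stationary sequences of bounded random variables. Ann. Inst. H. Poincar\'e Probab. Statist. 45 (2009).

\bibitem{DZ} A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed. Springer, 1998.

\bibitem{D} D. R. Dolai, Central limit theorem for the random variables associated with the IDS of the Anderson model on lattice. Preprint, 2023.

\bibitem{F} H. Furstenberg, Noncommuting random products. Trans. Amer. Math. Soc. 108 (1963).

\bibitem{GW} Y. Grinshpon, M. White, Spectral fluctuations for the multi-dimensional Anderson model. arXiv:2010.08972.

\bibitem{I} I. A. Ibragimov, A note on the central limit theorem for dependent random variables. Theory Probab. Appl. 20 (1975).

\bibitem{KP} W. Kirsch, L. Pastur, On the analogues of Szeg\H o's theorem for ergodic operators. Sb. Math. 206 (2015).

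\bibitem{K} P. Kopel, Regularity conditions for convergence of linear statistics of GUE. arXiv:1510.02988.

\bibitem{KS} H. Kunz, B. Souillard, Sur le spectre des op\'erateurs aux diff\'erences finies al\'eatoires. Comm. Math. Phys. 78 (1980).

\bibitem{LS} B. Landon, P. Sosoe, Almost-optimal bulk regularity conditions in the CLT for Wigner matrices. Preprint, 2022.

\bibitem{LP} \'E. Le Page, R\'epartition d'\'etat d'un op\'erateur de Schr\"odinger al\'eatoire. In: Probability Measures on Groups VII, Lecture Notes in Math. 1064, Springer, 1984.

\bibitem{MM} F. Martinelli, L. Micheli, On the large-coupling-constant behavior of the Liapunov exponent in a binary alloy. J. Stat. Phys. 48 (1987).

\bibitem{MW} M. Maxwell, M. Woodroofe, Central limit theorems for additive functionals of Markov chains. Ann. Probab. 28 (2000).

\bibitem{NT} F. Nakano, K. D. Trinh, Gaussian beta ensembles at high temperature: eigenvalue fluctuations and bulk statistics. arXiv:1611.09476.

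\bibitem{PS} L. Pastur, M. Shcherbina, Szeg\H o-type theorems for one-dimensional Schr\"odinger operator with random potential (smooth case). arXiv:1809.04813.

\bibitem{Pe} A. P\'eneau, Convergence to stable laws for products of random matrices. arXiv:2601.04863.

\bibitem{P} I. Popescu, General tridiagonal random matrix models, limiting distributions and fluctuations. Probab. Theory Related Fields 144 (2009).

\bibitem{R} A. Ya. Reznikova, The central limit theorem for the spectrum of random Jacobi matrices. Theory Probab. Appl. 25 (1981).

\bibitem{SVW} C. Shubin, R. Vakilian, T. Wolff, Some harmonic analysis questions suggested by Anderson--Bernoulli models. Geom. Funct. Anal. 8 (1998).

\bibitem{SiW} B. Simon, T. Wolff, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. Comm. Pure Appl. Math. 39 (1986).

\bibitem{SW} P. Sosoe, P. Wong, Regularity conditions in the CLT for linear eigenvalue statistics of Wigner matrices. arXiv:1210.5666.

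\bibitem{Su} Z.-Y. Su, How to improve on the Efron--Stein inequality. arXiv:2611.31241, Section 4.2 of the version with this title.

\bibitem{W} F. Wegner, Bounds on the density of states in disordered systems. Z. Phys. B 44 (1981).

\bibitem{Z} D. Zhang, Tridiagonal random matrix: Gaussian fluctuations and deviations. arXiv:1506.04580.

\end{thebibliography}

\end{document}
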